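# A short proof of the risk bound for NNK polytope interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non negative kernel regression (NNK) predicts a label by interpolating over an adaptively chosen set of neighbors. The main theorem of Shekkizhar and Ortega's DeepNNK paper bounds the excess risk of this rule by an extrapolation term, two smoothness terms and a noise term. We prove the bound, with its original constants, from one observation: the kernel features are unit vectors, so a feature in the convex hull of the training features is one of them. The proof also shows that the bound is trivial for continuously distributed features. We make the conventions behind the theorem explicit and show by examples that it is false without them. Finally, we recover its two asymptotic corollaries from an inequality that does not involve the hull.

## I. Introduction

A predictor that reproduces its training labels also reproduces their noise, and a risk bound must say how much of that noise reaches a new query. For the nearest neighbor rule all of it does, since the prediction is a single noisy label [1]. Belkin, Hsu and Mitra [2, Theorem 3.2] showed that linear interpolation over a triangulation of $\mathbb R^d$ passes on only a fraction $2/(d+2)$. Their argument uses the fact that a uniform point of a simplex has Dirichlet distributed barycentric coordinates.

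Shekkizhar and Ortega [3] replaced simplices with the polytopes selected by NNK [4]. They stated an analogous bound [3, Theorem 1], in which the mean number of selected neighbors takes the place of $d+1$. The method was developed further in [5], [6].

The only argument for this bound known to us is the one in [3], which follows [2]. It separates bias from variance, bounds each by smoothness, evaluates a Dirichlet moment, and averages over the number of neighbors $\hat k$. Two of these steps are not valid in general. NNK weights need not be Dirichlet distributed, and Jensen's inequality gives $\mathbb E[2/(\hat k+1)]\ge 2/(\mathbb E[\hat k]+1)$, whereas the argument needs the reverse.

In this paper, we give a proof that needs none of these steps and no result from [2]–[4]. The theorem takes its convex hull in kernel space, where all features lie on a sphere. A query in the hull is therefore an exact match for a training point, and NNK returns that point's label. Every other query is paid for by the extrapolation term. It is standard that normalized kernels map to a sphere (see [7, Sec. 6.2]) and that points of a sphere are extreme. Our contribution is to apply these facts to the theorem.

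The proof is short because the theorem says less than its form suggests. It is natural to try to strengthen it by taking the hull in input space, as in [2]. We show that the resulting statement is false, even for uniform data on an interval and a Gaussian kernel.

## II. Preliminaries and Background

### A. Statistical Setup

Let $(X,Y)$ take values in $\mathbb R^d\times[0,1]$, let $\mu$ be the law of $X$, and write

$$\eta(x)=\mathbb E[Y\mid X=x],\qquad \nu(x)=\operatorname{var}(Y\mid X=x),\qquad \sigma^2=\mathbb E[(Y-\eta(X))^2]=\int\nu\,d\mu .$$

Given training inputs $x_1,\dots,x_N$, the labels $y_i\in[0,1]$ are independent, with means $\eta(x_i)$ and variances $\nu(x_i)$. The test pair $(X,Y)$ is independent of the training data. The excess mean square risk of an estimate $\hat\eta$ is

$$\mathcal R=\mathbb E\big[(\hat\eta(X)-\eta(X))^2\mid x_1,\dots,x_N\big].$$

In [3] the conditioning is written as $D_{train}$. The proof there replaces squared label errors by the variances $\nu(x_i)$, so it averages over label noise as we do.

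### B. Normalized Kernels

Fix a kernel $\mathcal K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a measurable map into a separable Hilbert space, such that

$$0\le\mathcal K(x,x')\le1,\qquad \mathcal K(x,x)=1 .$$

The unit diagonal is built into the NNK objective of [3, eq. (7)], whose constant term is $1$. It holds for the Gaussian kernel and for the cosine kernel used in [3],

$$\mathcal K(x,x')=\frac12\left(1+\frac{\langle x,x'\rangle}{\|x\|\,\|x'\|}\right),\tag{1}$$

and it is preserved by composition with a fixed network. A function $g$ is *$(A,\alpha)$ smooth in kernel space*, for $A\ge0$ and $\alpha>0$, if $|g(x)-g(x')|\le A\|\phi(x)-\phi(x')\|^\alpha$ for all $x,x'$.

### C. Non Negative Kernel regression (NNK)

For a query $x$, let $S(x)$ index the $k$ training points nearest to $x$ in kernel space. These are the points with the largest values of $\mathcal K(x,x_i)$, as in [3, Sec. II-C]. The unbiased NNK estimate is defined by

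$$\theta\in\operatorname*{arg\,min}_{\theta\ge0}\Big\|\phi(x)-\sum_{i\in S(x)}\theta_i\phi(x_i)\Big\|^2,\qquad w_i=\frac{\theta_i}{\sum_j\theta_j},\qquad \hat\eta(x)=\sum_{i\in S(x)}w_iy_i .\tag{2}$$

If $\theta=0$, we put unit weight on a nearest candidate. The number of non zero weights $w_i$ is denoted by $\hat k(x)$.

Ties are resolved measurably and without using the labels. When (2) has several minimizers, one with a single non zero entry is chosen if there is one. The source instead requires the selected features to have a nonsingular Gram matrix. For the cosine and Gaussian kernels, that requirement implies our rule wherever we use it (Supplementary Material A). For general kernels it is not enough (Example 3).

## III. Local Polytope Interpolation

Let $\mathcal C$ be the convex hull of $\phi(x_1),\dots,\phi(x_N)$. We first describe NNK on this set. Complete proofs are in the Supplementary Material, where parts A and B contain the whole argument for Theorem 1.

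**Proposition 1.** *If $\phi(x)\in\mathcal C$, then $\hat k(x)=1$ and $\hat\eta(x)=y_j$, where the index $j$ does not depend on the labels and $\phi(x_j)=\phi(x)$.*

### A. The bound on NNK excess risk

**Theorem 1** ([3, Theorem 1]). *For all $N\ge k\ge1$ and all training inputs, the estimate (2) satisfies*

$$\mathcal R\;\le\;p+A^2\delta^{2\alpha}+\frac{2A'}{\kappa+1}\,\delta^{\alpha'}+\frac{2}{\kappa+1}\,\sigma^2\tag{3}$$

*with the following notation and assumptions.*

1. *$p=\mu\{x:\phi(x)\notin\mathcal C\}$ is the mass outside the hull.*
2. *$\eta$ is $(A,\alpha)$ smooth in kernel space.*
3. *$\nu$ is $(A',\alpha')$ smooth in kernel space.*
4. *Among queries with $\phi(x)\in\mathcal C$, $\delta$ is the largest diameter of the polytope of NNK neighbors, and $\kappa$ is the conditional $\mu$-mean of $\hat k(x)$. If $p=1$, set $\kappa=1$.*

*For random training inputs, (3) also holds with $\mathcal R$, $p$, $\delta^{2\alpha}$, $\delta^{\alpha'}$ and $\kappa$ replaced by their expectations.*

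*Remark 1.* In [3], $p$ is written $\mu(\mathbb R^d\setminus\mathcal C)$ and $\kappa$ is written $\mathbb E_K[\hat k]$. The latter enters the proof there inside an expectation conditioned on the query lying in the hull, which is the meaning we give it.

*Remark 2.* Suppose that $\phi(X)$ has no atoms, as when $\mu$ has a density and the kernel is Gaussian. The hull contains only finitely many features, so $p=1$. Then (3) holds for every estimate with values in $[0,1]$, whatever conventions are adopted for candidates, ties, label noise or $\kappa$. In this case the bound carries no information about NNK.

### B. A bound without the hull

Corollaries 1.1 and 1.2 of [3] are deduced from the claim that $p\to0$, which Remark 2 rules out for continuous features. Their conclusions are nevertheless true. They follow from the classical bias and variance calculation for local averages [8], also used in [2], [3]. Define

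$$q(x)=\sum_i w_i^2\le 1,\qquad r(x)=\max_{i:\,w_i>0}\|\phi(x)-\phi(x_i)\| .$$

**Theorem 2.** *Under assumptions 2 and 3 of Theorem 1,*

$$\mathcal R\le\int\big(A^2r^{2\alpha}+A'q\,r^{\alpha'}+q\,\nu\big)\,d\mu .\tag{4}$$

*Equality holds when $A=A'=0$. Both claims hold for any kernel and any non negative weights that sum to one and do not depend on the labels.*

**Corollary 2.1.** *If in addition the training data are i.i.d. copies of $(X,Y)$ and $k/N\to0$, the NNK estimate satisfies*

$$\limsup_{N\to\infty}\mathbb E[\mathcal R]\le\sigma^2 .$$

**Corollary 2.2.** *In the setting of Corollary 2.1 with binary labels, let $\hat f=\mathbb I(\hat\eta>1/2)$ and $f^*=\mathbb I(\eta>1/2)$. Then*

$$\limsup_{N\to\infty}\big[P(\hat f(X)\ne Y)-P(f^*(X)\ne Y)\big]\le2\sigma .$$

*Remark 3.* These are the two corollaries of [3], without the assumption that the support of $\mu$ lies in a simple polytope. By (4), the fraction of noise that reaches a query is $q$. It can be close to one however many weights are non zero.

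## IV. Examples

We now show that (3) fails under other readings of the statement in [3]. In each example $Y$ is independent of $X$, so we take $A=A'=0$. Except in Example 2, $Y$ is a fair coin, and Theorem 2 gives $\mathcal R=\frac14\int q\,d\mu$.

**Example 1 (input space hull, or no unit diagonal).** Let the inputs be i.i.d. uniform on $[0,1]$ and let $k=2$. Consider either

- (a) $\mathcal K(x,x')=e^{-(x-x')^2}$, with the hull taken in input space; or
- (b) $\mathcal K(x,x')=(1+xx')/2$, with the hull taken in kernel space. On $[0,1]$ this kernel has values in $[0,1]$, but its diagonal is not constant.

In both cases the queries in the hull form the interval $[\min_i x_i,\max_i x_i]$. We show in Supplementary Material E that the right side of (3) tends in mean to $1/5$, whereas

$$\mathbb E[\mathcal R]\longrightarrow\tfrac14\big(\tfrac32-\ln2\big)=0.2017\ldots$$

So (3) fails on average for all large $N$, and hence for a set of training inputs of positive probability.

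**Example 2 (conditioning on the labels).** Let $\mu$ be a point mass, $N=k=1$ and $P(Y=1)=1/4$. Given $y_1=1$, the squared error is $9/16$, while the right side of (3) is $3/16$.

**Example 3 (arbitrary minimizers).** Let $\phi(x)=(\cos x,\sin x)$ on $[0,\pi/2]$. Take $k=3$ and training inputs $0$, $\pi/2$ and $z=\arctan(1/9)$. Let $\mu$ put mass $1-\varepsilon$ on $z$ and split the rest between the other two inputs. At $z$, the representation $\phi(z)=\cos z\,\phi(0)+\sin z\,\phi(\pi/2)$ solves (2), has a nonsingular Gram matrix, and gives weights $(0.9,0.1)$. If it is selected, then as $\varepsilon\to0$ the risk tends to $0.205$ and the bound tends to $1/6$.

**Example 4 (Euclidean candidates).** The only property of $S(x)$ that we use is that it contains an exact feature match whenever one exists. Euclidean search, mentioned in [3, Remark 4], has this property if $\phi$ is injective. Otherwise (3) can fail. Take the kernel (1), $k=2$, and training inputs $(24/25,-7/25)$, $(0,1)$ and $(5,0)$. Let $\mu$ put mass $1-\varepsilon$ on $z=(1,0)$ and split the rest among these inputs, so that $p=0$. Euclidean search at $z$ returns the first two inputs, with $\theta\propto(0.8,\,0.1472)$ and $q(z)>0.7$. As $\varepsilon\to0$, the limiting risk exceeds $0.175$ and the bound tends to $1/6$.

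**Example 5 (averaging $\hat k$ over all queries).** Take the kernel (1), orthonormal vectors $e_0,\dots,e_{31}$, training inputs $e_1,\dots,e_{31}$ and $k=31$. Let $\mu$ put mass $0.1$ on $e_0$ and spread the rest evenly over the training inputs. At $e_0$ the normal equations give $\theta_i=1/32$ for all $i$, so the mean of $\hat k$ over all queries is $0.9+3.1=4$. With this value for $\kappa$, the bound would be $0.2$. The queries in the hull alone contribute $0.225$ to the risk.

## V. Discussion and Future Work

Theorem 1 reduces to two cases: an exact match costs the variance of one label, and any other query costs at most one. It therefore does not show that NNK reduces noise by using several neighbors. That effect is measured by $q$ in (4). We have not examined the leave one out bound of [3], and our results do not bear on its experiments.

Two questions remain open here.

- What is the limit of $\mathbb E[q(X)]$ for smooth densities, as a function of $k$ and $d$? Example 1 answers this for uniform data with $d=1$ and $k=2$.
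- Is that limit $O(1/d)$ when $k$ is large enough? This would give NNK a guarantee comparable to that of simplicial interpolation.

## Supplementary Material

### A. Proof of Proposition 1

Write $\phi(x)=\sum_i\lambda_i\phi(x_i)$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. Since all features are unit vectors,

$$\sum_i\lambda_i\|\phi(x_i)-\phi(x)\|^2=2-2\Big\langle\sum_i\lambda_i\phi(x_i),\,\phi(x)\Big\rangle=0 .\tag{5}$$

So some training point is at distance zero from $x$ in kernel space, and $S(x)$ contains such a point. Unit weight on it makes the objective in (2) zero. By the tie rule, the selected minimizer has a single non zero entry $\theta_j$, and $\theta_j\phi(x_j)=\phi(x)$. Taking norms gives $\theta_j=1$. No label enters the choice of $j$. ∎

*On the tie rule.* For the cosine and Gaussian kernels, it suffices that the selected features be linearly independent, as [3] requires. Indeed, suppose $\phi(x)=\sum_i\theta_i\phi(x_i)$ with $\theta\ge0$. For (1) we may take $\phi(x)=(1,x/\|x\|)/\sqrt2$. The first coordinate gives $\sum_i\theta_i=1$, so (5) shows that every selected feature equals $\phi(x)$. For the Gaussian kernel the same conclusion holds because distinct features are linearly independent. In both cases, independence of the selected features leaves only one.

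### B. Proof of Theorem 1

Fix a query $x$. If $\phi(x)\in\mathcal C$, Proposition 1 gives $\hat\eta(x)=y_j$ with $\phi(x_j)=\phi(x)$. By smoothness, $y_j$ has mean $\eta(x)$ and variance $\nu(x)$, so the mean squared error at $x$ is $\nu(x)$. If $\phi(x)\notin\mathcal C$, the squared error is at most one, because $\hat\eta(x)$ and $\eta(x)$ lie in $[0,1]$. Integrating over $x$ gives

$$\mathcal R\le p+\sigma^2 .$$

Proposition 1 also gives $\kappa=1$. The last term of (3) is therefore $\sigma^2$, and the two middle terms are non negative. This proves (3). Since $\kappa=1$ for all training inputs, taking expectations gives the averaged form. ∎

### C. Proof of Theorem 2

Fix $x$. The errors $y_i-\eta(x_i)$ are independent and centered, and the weights do not depend on them. Averaging over the labels gives

$$\mathbb E\big[(\hat\eta(x)-\eta(x))^2\big]=\Big(\sum_iw_i\big(\eta(x_i)-\eta(x)\big)\Big)^2+\sum_iw_i^2\,\nu(x_i).$$

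Whenever $w_i>0$, smoothness gives $|\eta(x_i)-\eta(x)|\le Ar(x)^\alpha$ and $\nu(x_i)\le\nu(x)+A'r(x)^{\alpha'}$. Both are equalities if $A=A'=0$. Substituting and integrating proves the theorem. ∎

### D. Proof of Corollaries 2.1 and 2.2

We use the nearest neighbor argument of [1]. By separability, for $\mu$-almost every $x$, each open ball around $\phi(x)$ has positive probability under the law of $\phi(X)$. By the strong law of large numbers and $k/N\to0$, such a ball almost surely contains at least $k$ training features for all large $N$. Applying this to radii $1,1/2,1/3,\dots$ gives $r(X)\to0$ almost surely. Since $r\le2$ and $q\le1$, dominated convergence in (4) proves Corollary 2.1.

For Corollary 2.2 we use the standard plug-in comparison [9, Ch. 2]. Where $\hat f\ne f^*$, we have $|\eta-1/2|\le|\hat\eta-\eta|$. Hence

$$P(\hat f(X)\ne Y)-P(f^*(X)\ne Y)=\mathbb E\big[|2\eta(X)-1|\,\mathbb I(\hat f(X)\ne f^*(X))\big]\le2\,\mathbb E|\hat\eta(X)-\eta(X)|\le2\sqrt{\mathbb E[\mathcal R]},$$

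and Corollary 2.1 applies. ∎

### E. Details of Example 1

*Weights.* Fix $x\in(0,1)$, and let $x+s$ and $x+t$ be its nearest and second nearest training inputs. Almost surely $0<|s|<|t|$. Put $V=s/t$. By Cramer's rule, the unconstrained minimizer in (2) is a positive multiple of

$$\text{(a)}\quad\Big(e^{-s^2}\big(1-e^{-2t(t-s)}\big),\;e^{-t^2}\big(1-e^{-2s(s-t)}\big)\Big),\qquad\qquad\text{(b)}\quad\big(t(t-s),\;s(s-t)\big).$$

The first entry is positive and the second has the sign of $-V$.

If $V>0$, the residual after projecting onto the nearest feature has negative inner product with the second feature. That projection therefore solves (2), and $\hat k=q=1$. If $V<0$, then $\hat k=2$. The ratio $w_2/w_1$ equals $|V|$ in case (b). In case (a) it equals $|V|(1+O(t^2))$, uniformly in $V$.

*Risk.* Condition on the index of the nearest input and on all the other inputs. The nearest input is then uniform on the intersection of $[0,1]$ with the window $[x-|t|,x+|t|]$. Since $t\to0$ in probability, the window lies in $[0,1]$ with probability tending to one, and on that event $V$ is uniform on $(-1,1)$. Bounded convergence gives

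$$4\,\mathbb E[\mathcal R]=\mathbb E[q(X)]\longrightarrow\frac12+\frac12\int_0^1\frac{1+u^2}{(1+u)^2}\,du=\frac32-\ln2 .$$

*Bound.* For two distinct queries in $(0,1)$, the windows are disjoint and contained in $[0,1]$ with probability tending to one. On this event, reflect the nearest input of one query through that query. This preserves the event and the law of the sample, flips the sign of that query's $V$, and leaves the other query's $V$ unchanged. Each of the four sign patterns therefore has probability tending to $1/4$.

It follows that $M=\mu\{x:\hat k(x)=2\}$ satisfies $\mathbb E[M]\to1/2$ and $\mathbb E[M^2]\to1/4$, so $M\to1/2$ in probability. Also $\mathbb E[p]=2/(N+1)\to0$. Hence $\kappa\to3/2$ in probability, whether $\hat k$ is averaged over the hull or over all queries. The right side of (3), in either its conditional or its averaged form, thus tends in mean to $\frac{2}{5/2}\cdot\frac14=\frac15$. ∎
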